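# Counting the Active Dates: Sharp Limits for Estimating Temporal Sparsity in Large Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately one can count the dates on which the latent factors of a panel of $N$ series and $T$ dates are nonzero. We consider a fixed number $r$ of strong factors that are active together on a fraction of the dates bounded away from 0 and 1. The active values are weakly dependent, and their characteristic function decays at a known polynomial order $\alpha>r$. The errors are sub-Gaussian and i.i.d. over time. As $N,T\to\infty$, the count can be recovered exactly, uniformly over this class, if and only if $V=T(\log N/N)^{r/2}\to0$. In a Gaussian submodel, the best success probability at the threshold tends to the largest atom of a Poisson law. If $V$ is bounded away from zero and the errors are cross-sectionally independent, the minimax error has exact order
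$$\sqrt V+T\left\{\frac{\log(3+N^\alpha/T)}{N\log(3+T/N^\alpha)}\right\}^{\alpha/2}.$$
A new estimator attains this order without knowing the loadings or the error distribution. If cross-sectional dependence is allowed, the ratio of logarithms becomes $\log N$. In a Gaussian one-factor model with $N\asymp T$, the cross-validation criterion of Gao (2024), with one split and exact optimization, undercounts by order $T^{3/4}\log T$. The optimal error there has order $(T\log T)^{1/4}$.

## 1 Introduction

Large panels of economic and financial series are commonly summarized by a few latent factors. The approximate factor model of Chamberlain and Rothschild (1983) and the asymptotic principal components of Connor and Korajczyk (1986) are the standard tools, and Bai and Ng (2002) and Bai (2003) developed their theory when both dimensions grow. One attraction of that theory is that its integer parameter, the number of factors, can be selected consistently as $N$ and $T$ grow together.

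Gao (2024) proposed a model in which the factors vanish on many dates while the loadings remain dense. This introduces a second integer parameter, the number $s$ of active dates, which is proportional to $T$. It determines the sparse estimator, and it is a main output of the application to stock returns in that paper. Gao selects $s$ by cross-validation over the cross-section, and Theorem 4 there asserts $P(\hat s=s)\to1$ as $N\to\infty$ with $T$ fixed. Exact selection under joint growth is described as challenging and left open. We ask how far such a result can be extended, by any estimator.

The closest earlier work concerns the mass of an atom observed through additive noise. Cai and Jin (2010) showed that, with $T$ observations in Gaussian noise and Fourier decay of order $\alpha$, the optimal error for a nonvanishing proportion of nonnull effects is $(\log T)^{-\alpha/2}$. Related estimators and bounds are due to van Es, Gugushvili and Spreij (2008) and Gugushvili, van Es and Spreij (2011). These results keep the noise level fixed and concern a population proportion. Carpentier and Verzelen (2019) study the number of nonzero entries of an arbitrary Gaussian mean vector through separation distances for testing. Zhang (2005) develops root-$T$ efficiency theory for realized sums of latent variables. Vanishing noise has been studied for smooth latent distributions by Fan (1992), Delaigle (2008) and Jochmans and Weidner (2018), among others.

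A factor model combines an atom with noise of size $N^{-1/2}$, and its target is the realized count. The quiet dates then form a narrow cluster that hides a few active dates. Both the random number of hidden dates and the unknown density under the cluster limit accuracy, and the fixed-noise rates describe neither limit.

The contributions of this paper are fourfold. All concern factors with a common set of active dates, under the assumptions of Section 3. First, we find the minimax error for $s$, including every logarithmic factor, at every relative growth rate of $N$ and $T$ for which $V$ stays away from zero. To our knowledge this rate is new even for i.i.d. scalar observations in known Gaussian noise. Second, we show that $V\to0$ is necessary and sufficient for uniform exact selection. With one factor this requires $N\gg T^2\log T$. Third, we attain the bounds with unknown loadings, serially dependent factors and an unknown sub-Gaussian error law, and we determine the cost of cross-sectional dependence. Fourth, we compute the first-order error of Gao's recommended criterion in a Gaussian one-factor model.

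Section 2 presents the model and the estimator. Section 3 gives the optimal rates. Section 4 analyzes the cross-validation criterion, and Section 5 concludes. All proofs are in the Supplementary Material below.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $'$ for transposition. The Fourier transform of $g$ is $g^*(\omega)=\int e^{\mathrm i\omega'x}g(x)\,dx$, and $\varphi_z$ is the characteristic function of $z$. The standard normal density on $\mathbb R^r$ is $\phi$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. Limits are taken along arbitrary sequences with $\min(N,T)\to\infty$.

## 2 Model and Methodology

### 2.1 Model Setup

We observe $x_1,\dots,x_T\in\mathbb R^N$ satisfying
$$x_t=\Lambda f_t+e_t,\qquad f_t=\xi_t\,1\{t\in S\},\tag{1}$$
where $\Lambda=(\lambda_1,\dots,\lambda_N)'$ is a nonrandom $N\times r$ matrix and $\xi_t\in\mathbb R^r$ has a density. The number $r$ is fixed and known. The set $S$ of active dates is nonrandom and may be clustered in any way. The other dates are called quiet, and the target is $s=|S|$.

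For $r=1$, this is the one-factor model of Gao (2024). For $r>1$, it is the case in which the factors share one support, so that $s$ does not depend on their rotation.

### 2.2 Cross-Sectional Matching: Formulation and Estimation

If the orthonormal columns of $W$ approximately span the loading space, then $W'x_t$ has order one on quiet dates and typically has order $\sqrt N$ on active dates. We count the quiet dates with a kernel that equals one near the origin and nearly annihilates smooth densities.

Let $\chi$ be a smooth function equal to one for $\|y\|\le1$ and to zero for $\|y\|\ge2$. Let $\iota$ be the first coordinate vector and $L=\lceil\alpha\rceil$, where $\alpha$ is the smoothness in Assumption 2 below. Define
$$K(y)=\binom{2L}{L}^{-1}\sum_{j=-L}^{L}(-1)^j\binom{2L}{L+j}\chi(y-4j\iota),\qquad K_B(y)=K(y/B).$$
Then $K=1$ on the unit ball and $K^*(\omega)=\binom{2L}{L}^{-1}(2\sin2\omega_1)^{2L}\chi^*(\omega)$. Hence
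$$|K^*(\omega)|\le C\|\omega\|^\alpha(1+\|\omega\|)^{-\alpha-2r}.\tag{2}$$

A width $B$ of order $\sqrt{\log N}$ covers essentially all quiet dates. In long panels a narrower kernel is better, but it must be calibrated against the unknown noise law. For this purpose we form two measurements $y_t$ and $\tilde y_t$ of the same signal from disjoint groups of series. The same-date difference $y_t-\tilde y_t$ is pure noise. For $l\ne t$, the difference $y_t-\tilde y_l$ has that same law when both dates are quiet. Comparing the two therefore estimates the squared fraction of quiet dates.

Learning a noise law from replicates is a classical idea; see Li and Vuong (1998) and Delaigle, Hall and Meister (2008). Splitting the cross-section to choose $s$ is due to Gao (2024).

**Algorithm 1 (Estimation of the number of active dates).**

1. Assign every date to one of three folds and every series to one of three blocks, independently and uniformly. Carry out Steps 2–4 for each of the three cyclic orderings $(I_1,I_2,I)$ of the folds, with $n=|I|$.

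2. Let $W$ contain $r$ leading orthonormal eigenvectors of $\sum_{t\in I_1}x_tx_t'$. Put $y_{jt}=W'P_jx_t$, where $P_j$ is the coordinate projection onto block $j$.

3. Put $\hat\Gamma=(\sum_{t\in I_2}y_{1t}y_{3t}')(\sum_{t\in I_2}y_{2t}y_{3t}')^{-1}$, $y_t=y_{1t}$ and $\tilde y_t=\hat\Gamma y_{2t}$. For a function $k$, let
$$U(k)=\frac1{n^2}\sum_{t,l\in I}k(y_t-\tilde y_l),\qquad D(k)=\frac1n\sum_{t\in I}k(y_t-\tilde y_t).$$

4. With $\kappa=T/N^\alpha$, estimate the fraction of quiet dates in $I$ as follows.

   (a) If $T\le N^r$, take $B=C_0\sqrt{\log N}$ and $\hat p=n^{-1}\sum_{t\in I}K_B(W'x_t)$.

   (b) If $N^r<T\le N^\alpha$, take $B=C_0\sqrt{\log(3+1/\kappa)}$ and $\hat p=|U(K_B)/D(K_B)|^{1/2}$.

   (c) If $T>N^\alpha$, take $\tau=c_0\sqrt{\log(3+\kappa)}$, $\Omega_\tau=\{\omega:\tau\le\|\omega\|\le2\tau\}$, $k_\omega(y)=e^{\mathrm i\omega'y}$, and
$$\hat p=\left\{\int_{\Omega_\tau}|U(k_\omega)|\,d\omega\Big/\int_{\Omega_\tau}|D(k_\omega)|\,d\omega\right\}^{1/2}.$$

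5. Output the integer $\hat s$ nearest to $T-\sum n\hat p$, where the sum is over the three orderings.

Undefined inverses and ratios are set to zero. We write $\hat s^+$ for the version that uses (a) for all $N$ and $T$. It does not need the blocks.

## 3 Theoretical Properties

Fix $\alpha>r$ and a constant $M$ that is sufficiently large in terms of $r$ and $\alpha$.

**Assumption 1.** $1/M\le s/T\le1-1/M$.

**Assumption 2.** The $\xi_t$ have a common density $g$, with $|g^*(\omega)|\le M\|\omega\|^{-\alpha}$ and $E\|\xi_t\|^2\le M$.

**Assumption 3.** For every bounded measurable real function $k$ and every set of dates $I$, $\operatorname{Var}\{\sum_{t\in I}k(\xi_t)\}\le M|I|\,Ek^2(\xi_1)$.

**Assumption 4.** $\max_i\|\lambda_i\|\le M$, and the smallest eigenvalue of $\Lambda'\Lambda/N$ is at least $1/M$.

**Assumption 5.** The vectors $e_t$ are i.i.d., independent of $\{\xi_t\}$, and $E\exp(v'e_t)\le\exp(M\|v\|^2)$ for all $v\in\mathbb R^N$.

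**Assumption 6.** The coordinates of $e_t$ are independent.

Let $\mathcal P$ be the class of models satisfying Assumptions 1–6, and $\mathcal P^+$ the class satisfying Assumptions 1–5.

Assumption 2 is a Fourier condition of the type used by Cai and Jin (2010). It is not imposed in Gao (2024). Some restriction is needed, since otherwise the active values could all be arbitrarily small. Assumption 3 replaces Gao's strong mixing condition. It holds for sequences with summable maximal correlations, such as stationary Gaussian autoregressions, once $M$ is large enough. Assumptions 5–6 allow heteroskedasticity across series and asymmetric or discrete errors.

The lower bounds start from the following **Gaussian benchmark**. The errors are i.i.d. $N(0,1)$. The loadings are known and bounded, with $\Lambda'\Lambda=NI_r$. The $\xi_t$ are i.i.d. with a fixed nondegenerate $N(0,\Sigma)$ density $g_0$. Each date is active independently with a fixed probability $\delta\in(0,1)$. If $\Sigma$ is diagonal with distinct entries, rescaling the factors gives a model that meets Assumptions 1–7 of Gao (2024), with $s/T\to\delta$.

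Define
$$V=T\Big(\frac{\log N}N\Big)^{r/2},\qquad h^2=\frac{\log(3+1/\kappa)}{N\log(3+\kappa)},\qquad\psi=\sqrt V+Th^\alpha.$$
In the theorems, $C_0$ is sufficiently large and $c_0>0$ sufficiently small, depending only on $r,\alpha,M$ and the fixed function $\chi$. The symbol $\check s$ ranges over all estimators, including randomized ones.

**Theorem 1.** *(i) Uniformly over $\mathcal P$, $\hat s-s=O_p(\psi)$.*

*(ii) There is $c=c(r,\alpha)>0$ such that, whenever $\liminf V>0$,*
$$\liminf\ \inf_{\check s}\ \sup_{P\in\mathcal P}P(|\check s-s|\ge c\psi)>0.$$
*This remains true with known loadings, standard normal errors and independent $\xi_t$.*

**Remark 1.** (i) The main regimes are as follows, with $\epsilon>0$ small and fixed.

| Length of the panel | Optimal error for $s$ |
|---|---|
| $T\ll(N/\log N)^{r/2}$ | $0$, with probability tending to one |
| $(N/\log N)^{r/2}\le T\le(N/\log N)^{\alpha-r/2}$ | $\sqrt T(\log N/N)^{r/4}$ |
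| $(N/\log N)^{\alpha-r/2}\le T\le N^{\alpha-\epsilon}$ | $T(\log N/N)^{\alpha/2}$ |
| $T\asymp N^\alpha$ | $\sqrt T$ |
| $T\ge N^{\alpha+\epsilon}$ | $T(N\log T)^{-\alpha/2}$ |

Formally fixing $N$ in the last row and dividing by $T$ returns the rate of Cai and Jin (2010).

(ii) We have $\psi=o(\sqrt T)$ if and only if $\kappa\to0$. Thus an error of $o_p(\sqrt T)$ is achievable uniformly over $\mathcal P$ if and only if $T=o(N^\alpha)$, with no logarithmic correction.

The next theorem settles exact selection. Let $v_r$ be the volume of the unit ball in $\mathbb R^r$.

**Theorem 2.** *(i) If $V\to0$, then $\inf_{P\in\mathcal P^+}P(\hat s=s)\to1$. If $V\not\to0$, no estimator satisfies $\inf_{P\in\mathcal P}P(\check s=s)\to1$.*

*(ii) In the Gaussian benchmark, suppose that*
$$\mu:=\delta g_0(0)\,v_r\,T\,(r\log N/N)^{r/2}\longrightarrow\mu_\infty\in[0,\infty].$$
*Then*
$$\sup_{\check s}P(\check s=s)\longrightarrow\max_{j\ge0}\ e^{-\mu_\infty}\mu_\infty^j/j!,$$
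*where the limit is $0$ if $\mu_\infty=\infty$. The supremum includes estimators that know $\Lambda$, $\Sigma$ and $\delta$.*

**Remark 2.** For $r=1$, the condition $V\to0$ is equivalent to $N/(T^2\log T)\to\infty$. For $N\asymp T$, it holds if and only if $r\ge3$, and two factors miss it by a logarithm. This gain relies on the common support. If the factors are independent and have separate supports, the one-factor lower bounds apply to each support, because adding independent factors of known law supplies no information.

We now allow cross-sectional dependence. Put $\psi^+=\sqrt V+T(\log N/N)^{\alpha/2}$.

**Theorem 3.** *Uniformly over $\mathcal P^+$, $\hat s^+-s=O_p(\psi^+)$. There is $c=c(r,\alpha)>0$ such that, whenever $\liminf V>0$,*
$$\liminf\ \inf_{\check s}\ \sup_{P\in\mathcal P^+}P(|\check s-s|\ge c\psi^+)>0.$$

**Remark 3.** For $T\ge N^{\alpha+\epsilon}$, dependence costs a factor $(\log N\log T)^{\alpha/2}$. The proof gives one panel two valid decompositions with different counts. In one the errors are standard normal. In the other they satisfy $\max_i\sum_j|\operatorname{Cov}(e_{it},e_{jt})-1\{i=j\}|\to0$, so the usual summability condition on error covariances does not remove the cost.

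## 4 Comparison with Cross-Sectional Cross-Validation

Consider the Gaussian benchmark with $r=1$, $\lambda_i=\pm1$ and $N$ even. Split the series, independently of the data, into $T\times N_1$ panels $X_1,X_2$, where $N_1=N/2$. For a unit vector $v\in\mathbb R^T$, let
$$R_j(v)=\|(I_T-vv')X_j\|_F^2/(N_1T).$$
Let $\hat v_m$ minimize $R_1$ over unit vectors with at most $m$ nonzero entries. This is the exact solution of the sparse eigenvector problem in Gao (2024). With one split, the criterion recommended in Remark 4 of that paper is
$$IC(m)=\log R_2(\hat v_m)+\gamma\,\frac mT,\qquad\gamma=\frac{\sqrt{N_1}+T}{\sqrt{N_1}\,T}\,\log T\,\log\frac{\sqrt{N_1}\,T}{\sqrt{N_1}+T}.$$
Let $\hat s_{IC}$ minimize it over the integers in $[c_1T,c_2T]$, where $0<c_1<\delta<c_2<1$.

**Theorem 4.** *In this setting, if $\gamma\to0$, then*
$$\frac{s-\hat s_{IC}}{T\sqrt\gamma}\longrightarrow_p2\delta g_0(0).$$

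**Remark 4.** (i) Since $T\sqrt\gamma\to\infty$, we have $P(\hat s_{IC}=s)\to0$, even when exact recovery is possible. For $N\asymp T$ the undercount has order $T^{3/4}\log T$. Algorithm 1 with $\alpha=2$ has error $O_p\{(T\log T)^{1/4}\}$, and Lemma 4 shows that no estimator has a smaller order in this model.

(ii) Theorem 4 agrees with Gao's remark that the estimated proportion is consistent. It does not conflict with the high success rates in that paper's cross-validation experiment either. That experiment keeps only the largest tenth of the factor values, which separates the active values from zero.

## 5 Conclusion

When active factor values can be close to zero, exact selection of temporal sparsity requires $T(\log N/N)^{r/2}\to0$. Beyond that range the error of the count is the relevant criterion, and we have determined its order with independent and with cross-sectionally dependent sub-Gaussian errors. Our upper bounds assume a common support, serially independent errors, and known $\alpha$ and $M$. Adaptation to these constants and optimal estimation of several distinct supports are not addressed here.

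## Supplementary Material: Mathematical Proofs

Positive constants $c,C$ may change from line to line. In Section A, stochastic orders and statements holding with probability approaching one (w.p.a.1) are uniform over the class considered.

### A. Upper Bounds

By Assumption 2 and Fourier inversion, $g\le C$. Suppose that an $r\times r$ matrix $A$ has all singular values at least $c\sqrt N$, and put $b=B/\sqrt N$. Fourier inversion and (2) give
$$\sup_y\Big|\int K_B(y\pm Ax)g(x)\,dx\Big|\le C\int|K^*(\omega)|\,|g^*(A'\omega/B)|\,d\omega\le Cb^\alpha.\tag{S.1}$$

By Chebyshev's inequality, w.p.a.1 each fold contains at least $T/(4M)$ active and $T/(4M)$ quiet dates, and $\|\Lambda'P_j\Lambda-\Lambda'\Lambda/3\|\le N^{2/3}$ for each $j$. We condition on such partitions and fix one ordering $(I_1,I_2,I)$.

Let $p\ge1/(4M)$ be the fraction of quiet dates in $I$. Let $\mathcal G$ be generated by all the $\xi_t$ and by $\{e_t:t\notin I\}$.

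**Lemma 1.** *Under Assumptions 1–5, on a $\mathcal G$-measurable event of probability tending to one, the sequence $W'x_t$, $t\in I$, has the form*
$$Af_t+z_t.\tag{S.2}$$
*Here $A$ is $\mathcal G$-measurable with singular values in $[c\sqrt N,C\sqrt N]$. Given $\mathcal G$, the $z_t$ are i.i.d. with $E(e^{v'z_t}\mid\mathcal G)\le e^{C\|v\|^2}$.*

*If Assumption 6 also holds, then $y_t=Af_t+z_t$ and $\tilde y_t=\tilde Af_t+\tilde z_t$ also have this form, with their own matrices and noises, and $\|A-\tilde A\|=O_p(T^{-1/2})$. Given $\mathcal G$, the pairs $(z_t,\tilde z_t)$ are i.i.d., and $z_t$ is independent of $\tilde z_t$.*

**Proof.** Since $g\le C$ and $P(\|\xi_t\|^2\le2M)\ge1/2$, we have $E[\xi_t\xi_t'1\{\|\xi_t\|^2\le2M\}]\succeq cI_r$. Applying Assumption 3 to the entries of this truncated matrix shows that, w.p.a.1,
$$T^{-1}\sum_{t\in I_j}f_tf_t'\succeq cI_r,\qquad j=1,2.\tag{S.3}$$

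Write the data from $I_1$ as $X=F\Lambda'+\mathsf E$. For unit vectors $u,v$, the variable $u'\mathsf Ev$ is sub-Gaussian with a bounded constant. A union bound over $1/4$-nets of the two spheres gives $\|\mathsf E\|=O_p(\sqrt N+\sqrt T)$.

The $(r+1)$th singular value of $X$ is at most $\|\mathsf E\|$, so $\|F\Lambda'(I_N-WW')\|\le2\|\mathsf E\|$. By (S.3),
$$\|\Lambda-WA_0\|=o_p(\sqrt N),\qquad A_0=W'\Lambda.$$
Thus the singular values of $A_0$ have order $\sqrt N$ w.p.a.1. This proves the first assertion, with $z_t=W'e_t$. It also gives $W=\Lambda A_0^{-1}+o_p(1)$, and hence
$$A_j:=W'P_j\Lambda=A_0/3+o_p(\sqrt N).$$

Write $y_{jt}=A_jf_t+z_{jt}$ and $\Gamma=A_1A_2^{-1}=I_r+o_p(1)$. Then
$$\hat\Gamma-\Gamma=\Big\{\frac1T\sum_{t\in I_2}(z_{1t}-\Gamma z_{2t})y_{3t}'\Big\}\Big\{\frac1T\sum_{t\in I_2}y_{2t}y_{3t}'\Big\}^{-1}.$$
Condition on all factors and on the errors in $I_1$. Under Assumption 6, the $z_{jt}$ with $t\in I_2$ are centered, independent over $j$ and $t$, and have bounded second moments.

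The first matrix in braces is therefore $O_p(\sqrt{N/T})$. The second equals $A_2(T^{-1}\sum_{I_2}f_tf_t')A_3'+O_p(\sqrt{N/T})$, so its inverse is $O_p(1/N)$ by (S.3). Hence $\hat\Gamma-\Gamma=O_p\{(NT)^{-1/2}\}$. Take $A=A_1$, $\tilde A=\hat\Gamma A_2$, $z_t=z_{1t}$ and $\tilde z_t=\hat\Gamma z_{2t}$. $\square$

We work on the event in Lemma 1 from now on. Expectations involving only generic noise vectors $z,\tilde z$ refer to their conditional laws given $\mathcal G$.

For a sequence of the form (S.2), let $Q_n$ be its empirical law over $I$. Let $Q$ be the mixture, with weights $p$ and $1-p$, of the laws of $z$ and $A\xi+z$. Here $A$ is held fixed and $\xi\sim g$ is independent of $z$. Put
$$\Delta(\omega)=\int e^{\mathrm i\omega'y}\,d(Q_n-Q)(y).$$
Because the factors are serially dependent, $A$ may depend on the factors in $I$. The next lemma handles this with nonrandom envelopes.

**Lemma 2.** *Let $B>0$ and $\varepsilon\ge0$ be nonrandom, and $b=B/\sqrt N$.*

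*(i) We have $\int B^r(1+B\|\omega\|)^{-2r}|\Delta(\omega)|^2\,d\omega=O_p(1/T)$.*

*(ii) Let $B\ge1$, and let $k$ be a $\mathcal G$-measurable smooth real function with*
$$|k(y)|+B^r\|\nabla^rk(y)\|\le C(1+\|y\|/B)^{-2r},\qquad E\{1-k(z)\}^2\le\varepsilon.$$
*Then $\int k\,d(Q_n-Q)=O_p\{\sqrt{(b^r+\varepsilon)/T}\}$.*

**Proof.** (i) Write $\Delta(\omega)=\Delta_1(\omega)+\varphi_z(\omega)H(A'\omega)$, where
$$H(v)=\frac1n\sum_{t\in I\cap S}\{e^{\mathrm iv'\xi_t}-g^*(v)\}.$$
Then $E(|\Delta_1(\omega)|^2\mid\mathcal G)\le1/n$, and Assumption 3 gives $E|H(v)|^2\le C/T$. After substituting $v=A'\omega$, the contribution of $H$ is at most $C\int b^r(1+b\|v\|)^{-2r}|H(v)|^2dv$. This no longer involves $A$, and its expectation is $O(1/T)$.

(ii) Put $\bar k(x)=Ek(Ax+z)$ and $w(x)=(1+\|x\|/b)^{-2r}$. For $B\ge1$,
$$(1+\|y+z\|/B)^{-1}\le(1+\|z\|)(1+\|y\|/B)^{-1}.\tag{S.4}$$
Consequently,
$$|\bar k(x)|+Ek^2(Ax+z)+b^r|\partial_1\cdots\partial_r\bar k(x)|\le Cw(x).$$
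The sum $\sum_{t\in I}\{k(Af_t+z_t)-\bar k(f_t)\}$ is conditionally centered. Since $g\le C$, its conditional variance is at most
$$n\varepsilon+C\sum_{t\in I\cap S}w(\xi_t)=O_p\{T(\varepsilon+b^r)\}.$$

It remains to bound $Z=\sum_{t\in I\cap S}\{\bar k(\xi_t)-\int\bar kg\}$. Let
$$J_x(u)=\prod_{j=1}^r(-\operatorname{sign}x_j)\,1\{0<u_j/x_j\le1\}.$$
If $u$ has no zero coordinate, integration over the orthant extending outward from $u$ gives
$$\bar k(u)=\int J_x(u)\,\partial_1\cdots\partial_r\bar k(x)\,dx.$$
The process $G(x)=\sum_{t\in I\cap S}\{J_x(\xi_t)-EJ_x(\xi_t)\}$ satisfies $EG(x)^2\le CT\|x\|^r$ by Assumption 3. Moreover,
$$|Z|\le Cb^{-r}\int w(x)|G(x)|\,dx.$$
The right side has expectation at most $C\sqrt{Tb^r}\int(1+\|u\|)^{-2r}\|u\|^{r/2}du\le C\sqrt{Tb^r}$. $\square$

The noise characteristic function may have zeros. The following lemma shows that its average modulus is still large enough.

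**Lemma 3.** *If $Ee^{v'u}\le e^{C_1\|v\|^2}$ for all $v\in\mathbb R^r$, then for every $\tau>0$ the average of $|\varphi_u|$ over $\Omega_\tau$ is at least $ce^{-C\tau^2}$. The constants depend only on $C_1$ and $r$.*

**Proof.** The entire function $\zeta\mapsto E\exp(\mathrm i\zeta\tau\iota'u)$ equals one at zero, and its modulus is at most $e^{9C_1\tau^2}$ for $|\zeta|\le3$. Let $a_*$ be its largest modulus on $[1,2]$. Let $\theta\in(0,1)$ be the harmonic measure of $[1,2]$, seen from zero, in the domain $\{|\zeta|<3\}\setminus[1,2]$.

The maximum principle for the logarithm of the modulus (the two-constant theorem; Ransford, 1995, Section 4.3) gives $1\le a_*^\theta e^{9C_1\tau^2(1-\theta)}$. Thus $|\varphi_u(\omega_0)|\ge a_0:=e^{-C\tau^2}$ for some $\omega_0\in\Omega_\tau$.

The function $\varphi_u$ is Lipschitz with constant $E\|u\|\le C$. So $|\varphi_u|\ge a_0/2$ within distance $ca_0$ of $\omega_0$. That ball covers at least a fraction $c\min(1,a_0/\tau)^r$ of $\Omega_\tau$. The result follows because $\tau\le e^{\tau^2}$. $\square$

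**Proof of Theorem 1(i) and the upper bound in Theorem 3.** Since $s$ is an integer, rounding at most doubles the error. It suffices to bound $T|\hat p-p|$ for one ordering.

*Case (a).* Here $b\asymp\sqrt{\log N/N}$. For large $C_0$, $P(\|z\|>B)\le CN^{-2\alpha}$. By (S.1), $\int K_B\,dQ=p+O(b^\alpha)$. Lemma 2(ii) with $k=K_B$ gives
$$T(\hat p-p)=O_p(\sqrt{Tb^r}+Tb^\alpha)=O_p(\psi^+).$$
This uses neither Assumption 6 nor $T\le N^r$, so it proves the upper bound in Theorem 3. If $T\le N^r$, then $\log(3+1/\kappa)\asymp\log N$ and $\psi^+\asymp\psi$.

*Case (b).* Put $u_t=z_t-\tilde z_t$ and $D_0=EK_B(u)$. By sub-Gaussianity, for large $C_0$ the quantities
$$P(\|u\|>B/2),\qquad E\{1-K_B(u)\}^2,\qquad|1-D_0|$$
are all at most $\varepsilon:=\kappa/2\le1/2$.

Expand $U(K_B)=\iint K_B(y-\tilde y)\,dQ_n(y)\,d\tilde Q_n(\tilde y)$ around $Q$ and $\tilde Q$. By (S.1) and the independence of $z$ and $\tilde z$, the leading term is $p^2D_0+O(b^\alpha)$.

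For the first linear term, (S.1) gives, uniformly in $y$,
$$\int K_B(y-\tilde y)\,d\tilde Q(\tilde y)=p\,k(y)+O(b^\alpha),\qquad k(y)=EK_B(y-\tilde z).$$
By (S.4) and Jensen's inequality, $k$ satisfies the conditions of Lemma 2(ii). The other linear term is treated in the same way. The bilinear remainder is at most
$$C\int B^r|K^*(B\omega)|\,|\Delta(\omega)|\,|\tilde\Delta(\omega)|\,d\omega=O_p(1/T)$$
by (2) and Lemma 2(i). Therefore
$$U(K_B)=p^2D_0+O_p\{b^\alpha+\sqrt{(b^r+\varepsilon)/T}+1/T\}.$$

For the denominator, $y_t-\tilde y_t=u_t+(A-\tilde A)f_t$. The kernel $K_B$ is bounded, Lipschitz, and constant on the ball of radius $B\ge1$. Hence
$$|K_B(u+x)-K_B(u)|\le C\|x\|1\{\|u\|>B/2\}+C\|x\|^2.$$
Taking conditional expectations and using Lemma 1 shows that removing $(A-\tilde A)f_t$ changes $D(K_B)$ by $O_p(\varepsilon/\sqrt T+1/T)$. The conditional variance of $K_B(u_t)$ is at most $\varepsilon$, so
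$$D(K_B)=D_0+O_p(\sqrt{\varepsilon/T}+1/T).$$

Now $D_0\ge1/2$, $\sqrt{\varepsilon/T}\le N^{-\alpha/2}\le b^\alpha$, and $Tb^r\ge1$. Since $p$ is bounded below, $\hat p-p=O_p(b^\alpha+\sqrt{b^r/T})$. Finally $b\asymp h\le C\sqrt{\log N/N}$, which gives $T(\hat p-p)=O_p(\psi)$.

*Case (c).* Put $B=1/\tau$, so that $b\asymp h$. On $\Omega_\tau$, Assumption 2 shows that the characteristic functions of $Q$ and $\tilde Q$ are $\varphi_z\{p+O(b^\alpha)\}$ and $\varphi_{\tilde z}\{p+O(b^\alpha)\}$. Since $\varphi_u=\varphi_z\overline{\varphi_{\tilde z}}$,
$$|U(k_\omega)-p^2\varphi_u(\omega)|\le Cb^\alpha|\varphi_u(\omega)|+|\Delta(\omega)|+|\tilde\Delta(\omega)|.$$
Also
$$|D(k_\omega)-\varphi_u(\omega)|\le\frac{2\tau\|A-\tilde A\|}{n}\sum_{t\in I}\|f_t\|+\Big|\frac1n\sum_{t\in I}e^{\mathrm i\omega'u_t}-\varphi_u(\omega)\Big|.$$
Let $a$ be the average of $|\varphi_u|$ over $\Omega_\tau$. Averaging these bounds and applying Lemmas 1 and 2(i) gives
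$$\hat p^2=\frac{a\{p^2+O(b^\alpha)\}+O_p(T^{-1/2})}{a+O_p\{(1+\tau)T^{-1/2}\}}.$$
By Lemma 3, a small $c_0$ ensures $(1+\tau)/a\le C\kappa^{1/4}$. Then
$$\frac{1+\tau}{a\sqrt T}\le CN^{-\alpha/2}\kappa^{-1/4}\le Cb^\alpha\to0.$$
Hence $\hat p-p=O_p(h^\alpha)$. $\square$

### B. Lower Bounds

In the Gaussian benchmark, and in any variant that changes only the factor law, put
$$y_t=\Lambda'x_t/\sqrt N=\sqrt Nf_t+z_t,\qquad z_t\sim N(0,I_r).$$
The rest of the data is independent of $\{(y_t,f_t)\}$ and has a fixed law. Thus every estimator is a randomized function of $y=(y_1,\dots,y_T)$.

For the minimax statements take $\delta=1/2$ and $\Sigma=\operatorname{diag}(1,\dots,r)$. Take the columns of $\Lambda$ proportional to the indicators of $r$ nearly equal groups of series. We use random supports whose activity probability tends to $1/2$, so Assumption 1 holds w.p.a.1. A lower bound on an error probability under such a mixture therefore bounds the supremum over nonrandom supports, up to $o(1)$.

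In the benchmark, given $y$, the indicators $1\{t\in S\}$ are independent, with success probabilities
$$\pi_t=\frac{\delta q_N(y_t)}{(1-\delta)\phi(y_t)+\delta q_N(y_t)},$$
where $q_N$ is the $N(0,N\Sigma+I_r)$ density. Put $R=\sqrt{r\log N}$ and
$$\Pi_j=\sum_t\pi_t^j1\{\|y_t\|\le R\},\qquad\sigma^2=\sum_t\pi_t(1-\pi_t).$$

**Lemma 4.** *In the Gaussian benchmark,*
$$E\Pi_1=\mu\{1+o(1)\},\qquad\operatorname{Var}\Pi_1\le E\Pi_2=O(\mu/\log N).$$
*If $\liminf V>0$, then $\sigma^2\ge\mu/2$ w.p.a.1, and*
$$\liminf\ \inf_{\check s}P(|\check s-s|\ge\sqrt{\mu/8})>0.$$

**Proof.** Uniformly on $\|y\|\le R$, we have $q_N(y)=N^{-r/2}g_0(0)\{1+o(1)\}$. This gives the mean of $\Pi_1$. Independence gives $\operatorname{Var}\Pi_1\le E\Pi_2$, and
$$E\Pi_2\le CTN^{-r}\int_{\|y\|\le R}e^{\|y\|^2/2}dy\le CTN^{-r}R^{r-2}e^{R^2/2}=O(\mu/\log N).$$
If $\liminf V>0$, it follows that $\sigma^2\ge\Pi_1-\Pi_2=\mu\{1+o_p(1)\}$.

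Let $Z$ be the difference of two independent draws of $s$ from its conditional law given $y$. Its second moment is $2\sigma^2$, and its fourth moment is at most $2\sigma^2+12\sigma^4$. The Paley–Zygmund inequality gives
$$P(|Z|\ge\sigma\mid y)\ge\frac{\sigma^2}{2+12\sigma^2}.$$
On this event, at least one draw is at distance $\sigma/2$ or more from any given number. Hence $P(|\check s-s|\ge\sigma/2\mid y)\ge\sigma^2/(4+24\sigma^2)$ for every estimator. $\square$

The second lower bound moves mass from the atom into the continuous part. For $\kappa>1$ we use the idea, found in Cai and Jin (2010), of matching characteristic functions at low frequencies. A Gaussian window confines the perturbation to the region where the quiet dates can mask it.

**Lemma 5.** *Let $B^2=\frac12\log(3+1/\kappa)$ if $\kappa\le1$, and $B^{-2}=6\log(3+\kappa)$ if $\kappa>1$. There is a real even function $\nu$ such that, with $m_\nu=\int\nu$ and $q=\nu*\phi-m_\nu\phi$,*
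$$c\le m_\nu\le1,\qquad|\nu^*(\omega)|\le C(B\|\omega\|)^{-\alpha},\qquad|\nu(x)|\le CB^{-r}e^{-\|x\|^2/(1+B^2)},$$
$$\int q^2/\phi\le C\min\{(\kappa B^{2\alpha})^{-1},\,N^{\alpha/2}\}.$$

**Proof.** Fix a smooth even probability density $\rho$ supported in the unit ball. For $\kappa\le1$, take $\nu(x)=B^{-r}\rho(x/B)$. The first three properties are immediate. The last follows from
$$\int q^2/\phi=\iint e^{x'u}\nu(x)\nu(u)\,dx\,du-1\le e^{B^2}=(3+1/\kappa)^{1/2}.$$

For $\kappa>1$, put $\tau=1/B\ge\sqrt6$ and
$$\nu(x)=e^{-\|x\|^2}(2\pi)^{-r}\int_{\|\omega\|\le\tau}e^{\mathrm i\omega'x}d\omega.$$
Then $|\nu(x)|\le C\tau^re^{-\|x\|^2}$ and $\nu^*(\omega)=P(\|\omega+\sqrt2z\|\le\tau)$, with $z\sim N(0,I_r)$. These formulas give the first three properties, as well as $1-m_\nu\le Ce^{-\tau^2/12}$.

Completing the square gives
$$\int e^{\mathrm i\omega'x-\|x\|^2}\phi(y-x)\,dx=3^{-r/2}\exp\{-\|y\|^2/3+\mathrm i\omega'y/3-\|\omega\|^2/6\}.$$
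Integrating against $(2\pi)^{-r}d\omega$ yields $\phi(y)$ over $\mathbb R^r$, and $\nu*\phi(y)$ over $\|\omega\|\le\tau$. Subtracting, and using the bound on $1-m_\nu$, we obtain
$$|q(y)|\le C\exp(-\|y\|^2/3-\tau^2/12).$$
Thus $\int q^2/\phi\le Ce^{-\tau^2/6}=C/(3+\kappa)$. This suffices because $B\le1$. $\square$

**Proof of Theorem 1(ii).** Let $C_2$ be a large constant, chosen below. If $Th^\alpha\le C_2\sqrt V$, Lemma 4 gives the result, since $\mu\asymp V$. Passing to subsequences, we may assume $Th^\alpha>C_2\sqrt V$.

Take $B$ and $\nu$ from Lemma 5. Put $b=B/\sqrt N\asymp h$ and $\eta=c_3b^\alpha$, with $c_3\in(0,1)$ small. Let $\mathbb P_0$ be the benchmark. Under $\mathbb P_1$, let the $f_t$ be i.i.d., with mass $1/2-\eta m_\nu$ at zero and absolutely continuous part
$$\tfrac12g_0(x)+\eta N^{r/2}\nu(\sqrt Nx).$$

The second term is at most $Cb^{\alpha-r}\exp\{-N\|x\|^2/(1+B^2)\}$ in modulus. Since $\alpha>r$ and $B^2\le C\log N$, it is at most $g_0(x)/4$ for large $N$. So $\mathbb P_1$ is well defined, and its active density satisfies $g_1\le2g_0$ and
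$$|g_1^*(\omega)|\le|g_0^*(\omega)|+2\eta|\nu^*(\omega/\sqrt N)|\le C\|\omega\|^{-\alpha}.$$
Both models therefore satisfy Assumptions 2–6, given $S$.

The two densities of $y_t$ differ by $\eta q$, and the benchmark density is at least $\phi/2$. By Lemma 5, their chi-square divergence is at most
$$2\eta^2\int q^2/\phi\le Cc_3^2/T.$$
Choose $c_3$ so that this is at most $1/(2T)$. The chi-square divergence between the laws of $y$ is then at most $e^{1/2}-1<1$, so their total variation distance is at most $1/2$.

A direct two-point argument is not enough, because $s$ fluctuates by order $\sqrt T$, which may exceed $T\eta$. We first subtract an observable count. Choose $R_1=C\sqrt{\log N}$ with $P(\|z\|>R_1)\le N^{-\alpha}$. Put $Y_1=\#\{t:\|y_t\|>R_1\}$ and $\theta_j=E_j(s-Y_1)$.

A date contributes to $s-Y_1$ only if it is active with $\|y_t\|\le R_1$, or quiet with $\|y_t\|>R_1$. Since $g_0$ and $g_1$ are bounded,
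$$\operatorname{Var}_j(s-Y_1)\le CT(R_1^rN^{-r/2}+N^{-\alpha})\le CV.$$
By Cauchy–Schwarz and Lemma 5, $\int_{\|y\|>R_1}|q|\le CN^{-\alpha/4}$. Hence, for large $N$,
$$d:=\theta_1-\theta_0=T\eta\Big(m_\nu-\int_{\|y\|>R_1}q\Big)\ge cTh^\alpha.$$

For $C_2$ large, Chebyshev's inequality gives $\mathbb P_j(|s-Y_1-\theta_j|\ge d/4)\le1/10$ for both $j$. The total variation bound, applied to the statistic $\check s-Y_1$, gives $\mathbb P_j(|\check s-Y_1-\theta_j|\ge d/2)\ge1/4$ for at least one $j$. For that $j$,
$$\mathbb P_j(|\check s-s|\ge d/4)\ge3/20.$$
As $d\ge c\psi$, the proof is complete. $\square$

**Proof of Theorem 2.** (i) If $V\to0$, then eventually $T\le N^r$ and $\hat s=\hat s^+$. Also $\psi^+\le\sqrt V+V\to0$. The integer $\hat s-s$ is therefore zero w.p.a.1, uniformly over $\mathcal P^+$. If $V\not\to0$, apply Theorem 1(ii) along a subsequence.

(ii) The optimal success probability is $E\max_jP(s=j\mid y)$. Suppose first that $\mu_\infty<\infty$. Write $s=Y+H_1-H_2$, where

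- $Y$ counts all dates with $\|y_t\|>R$;
- $H_1$ counts the active dates with $\|y_t\|\le R$;
- $H_2$ counts the quiet dates with $\|y_t\|>R$.

The variable $Y$ is observed, and $EH_2\le CTR^{r-2}e^{-R^2/2}=O(\mu/\log N)\to0$.

Le Cam's (1960) inequality bounds the total variation distance between a sum of independent Bernoulli variables and the Poisson law of the same mean by the sum of the squared success probabilities. Thus the conditional law of $H_1$ is within $\Pi_2$ of Poisson$(\Pi_1)$. By Lemma 4, $\Pi_1\to_p\mu_\infty$ and $\Pi_2\to_p0$. Bounded convergence gives the stated limit.

If $\mu_\infty=\infty$, then $\sigma\to_p\infty$ by Lemma 4. The Berry–Esseen inequality gives $\max_jP(s=j\mid y)\le C/\sigma$, so the limit is zero. $\square$

**Proof of the lower bound in Theorem 3.** Put $b=\sqrt{\log N/N}$ and $\eta=b^\alpha$. If $T\eta\le\sqrt V$, Lemma 4 suffices. Otherwise $Vb^{\alpha-r}=T\eta>\sqrt V$, so $T\eta>\sqrt V>b^{r-\alpha}\to\infty$.

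Let $(f_t,e_t)$ follow the benchmark. Independently, let the $\zeta_t$ be i.i.d., equal to zero with probability $1-\eta$ and otherwise drawn from $\rho_b=b^{-r}\rho(\cdot/b)$. Consider the single panel
$$x_t=\Lambda f_t+(e_t+\Lambda\zeta_t)=\Lambda(f_t+\zeta_t)+e_t.$$

In the first decomposition, $\Lambda\zeta_t$ is symmetric and has norm at most $\sqrt{\log N}$. Using $\cosh x-1\le x^2e^{|x|}$, we find
$$Ee^{v'\Lambda\zeta_t}\le1+\eta\sqrt N\log N\,\|v\|^2e^{\|v\|^2/2}\le e^{2\|v\|^2}$$
for large $N$, because $\alpha>1$. So Assumption 5 holds. Each entry of the covariance of $\Lambda\zeta_t$ is $O(\eta\log N/N)$, which verifies the claim in Remark 3.

In the second decomposition, a date is active with probability $(1+\eta)/2$, and the active density is
$$g_2=\frac{(1-\eta)g_0+\eta\,g_0*\rho_b+\eta\rho_b}{1+\eta}.$$
It has a bounded second moment, and $|g_2^*(\omega)|\le|g_0^*(\omega)|+b^\alpha|\rho^*(b\omega)|\le C\|\omega\|^{-\alpha}$. Thus each decomposition, given its own support, belongs to $\mathcal P^+$ w.p.a.1.

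The two counts differ by a Binomial$(T,\eta/2)$ variable, which exceeds $T\eta/4$ w.p.a.1. Every estimator therefore misses one of the two counts by at least $T\eta/8$ with probability at least $1/2-o(1)$. $\square$

### C. The Cross-Validation Criterion

**Proof of Theorem 4.** Let $f=(f_1,\dots,f_T)'$ and $\epsilon^2=1/N+1/\sqrt{NT}$. Since $\gamma/(N^{-1/2}+T^{-1})\to\infty$, we have $\epsilon^2=o(\gamma^{3/2})$ and $T\sqrt\gamma\to\infty$.

Rotate the columns of $X_j$ so that the first is aligned with its loading vector. This gives
$$X_jX_j'/N_1=(f+w_j)(f+w_j)'+G_jG_j'/N_1,$$
where $w_j\sim N(0,I_T/N_1)$ and $G_j$ is a $T\times(N_1-1)$ standard Gaussian matrix. The sample covariance bound in Vershynin (2018, Theorem 4.6.1) gives
$$\|G_jG_j'/N_1-I_T\|=O_p(\sqrt{T/N}+T/N).$$

Put $\ell(v)=\|(I_T-vv')f\|/\sqrt T$ and $\sigma_j^2=\|G_j\|_F^2/(N_1T)-1/T\to_p1$. Uniformly over unit vectors $v$,
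$$\begin{aligned}R_j(v)&=\sigma_j^2+\ell(v)^2+O_p\{\epsilon\ell(v)+\epsilon^2\}\\&=\sigma_j^2+\{1+o_p(1)\}\ell(v)^2+o_p(\gamma^{3/2}).\end{aligned}$$
The second line uses $\epsilon\ell\le a\ell^2+\epsilon^2/a$ with $a=\epsilon\gamma^{-3/4}\to0$.

The minimum of $\ell(v)^2$ over $m$-sparse unit vectors is $d(m)$, defined as $T^{-1}$ times the sum of the $T-m$ smallest $f_t^2$. Applying the expansion first to $R_1$ and then to $R_2$ gives, uniformly in $m$,
$$R_2(\hat v_m)=\sigma_2^2+\{1+o_p(1)\}d(m)+o_p(\gamma^{3/2}).\tag{S.5}$$
Extend $d$ by linear interpolation. It is convex, vanishes for $m\ge s$, and is bounded by a constant w.p.a.1.

Let $\beta=2\delta g_0(0)$. For fixed $u>0$, the number of dates with $0<|f_t|\le u\sqrt\gamma$ is binomial, with mean $\{\beta u+o(1)\}T\sqrt\gamma\to\infty$. Hence the $\lceil xT\sqrt\gamma\rceil$th smallest nonzero $|f_t|$ is $\{x/\beta+o_p(1)\}\sqrt\gamma$. By monotonicity this holds uniformly for $0<x\le x_0$, for any fixed $x_0$. Summing the squares,
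$$d(s-xT\sqrt\gamma)=\gamma^{3/2}\{x^3/(3\beta^2)+o_p(1)\},\qquad0\le x\le x_0.$$

Write $m=s-xT\sqrt\gamma$ and
$$\Xi(x)=\gamma^{-3/2}\{IC(m)-\log\sigma_2^2-\gamma s/T\}.$$
By (S.5), the following hold uniformly on the stated ranges.

- For $0\le x\le x_0$, $\Xi(x)=x^3/(3\beta^2)-x+o_p(1)$.
- For $x\le0$, $\Xi(x)=-x+o_p(1)$.
- For $x\ge x_0$, convexity gives $d(m)\ge(x/x_0)\,d(s-x_0T\sqrt\gamma)$. Since $d$ is bounded, $\Xi(x)\ge x(cx_0^2-1)-o_p(1)$ w.p.a.1, with $c$ independent of $x_0$.

Choose $x_0>\beta$ with $cx_0^2>2$. On $[0,x_0]$, the function $x^3/(3\beta^2)-x$ has its unique minimum at $x=\beta$, where it equals $-2\beta/3<0$. The corresponding integers $m$ lie in the candidate set w.p.a.1, and their spacing in $x$ tends to zero. Therefore the minimizing $x$ converges in probability to $\beta$. $\square$
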